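# Action-Gap Phenomenon without an Action-Gap Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy policy can be much better than the action-value estimate behind it. The usual explanation assumes that small action gaps are rare. We ask what remains of this effect when nothing is assumed about the gaps. We study finite-action discounted MDPs with arbitrary state spaces and bounded rewards, whose transitions have a bounded density with respect to an unknown measure. In these MDPs the gaps have a finite total budget over all scales of accuracy, and an algorithm that passes through many scales can exploit this. Our main result is that the minimax number of simulator calls needed to estimate an optimal action-value to accuracy $\varepsilon$ is
$$\varepsilon^{-2}\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\Big).$$
Earlier bounds that cover this class have an exponent that grows with the horizon. We also show that the worst-case error of policy iteration after $k$ steps is $k^{-k}e^{O(k)}$.

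## 1 Introduction

This paper shows that a useful part of the action-gap phenomenon holds for every reward function. Farahmand [1] proved, under a concentrability condition, that an action-value error $\varepsilon$ causes a performance loss $O(\varepsilon^{1+\zeta})$ if gaps in $(0,t]$ have probability $O(t^\zeta)$. Later fast-rate analyses make assumptions of the same kind [2]. At $\zeta=0$ the assumption is empty and the bound returns to the classical $O(\varepsilon)$. Is anything left to exploit in this case, and exactly how much?

As an example, let the next state be $F(x,a)$ plus standard Gaussian noise, where $F$ and the reward are unknown bounded measurable functions. No state is visited twice, and nearby states need not behave alike, so a planner cannot generalize between states. The gaps may be concentrated at any scale. We show that planning in such a problem is nevertheless almost as cheap, in terms of $\varepsilon$, as estimating a single mean.

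To see why, consider an action whose gap is $g$. While the estimation error is far above $g$, choosing this action costs little relative to the error. Once the error is far below $g$, the action is no longer chosen. The action is therefore troublesome at only one scale. An MDP can make the classical bound tight at any one accuracy, but it cannot do so at most accuracies. In classification, a qualitative form of this observation is Theorem 6.5 of Devroye et al. [3].

Our bounded-density assumption is due to Munos [4], and it is normally combined with a function class that approximates the value functions [5]. Without such a class, sparse sampling has quasi-polynomial cost in $1/\varepsilon$ [6]. The multilevel method of Beck et al. [7] has polynomial cost, with an exponent that grows with the horizon. For general MDPs this growth is unavoidable [6], even with Lipschitz dynamics in high dimension [8]. TrailBlazer [9] attains $\varepsilon^{-2}$ up to logarithms when the gap after each transition satisfies a margin condition with exponent above $2$. Other approaches evaluate the transition density [10] or use smoothness of the dynamics [11]. We need none of these.

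Several of our tools are borrowed. The planner uses multilevel Monte Carlo [12] recursively, as in [7], with random sample sizes in the spirit of [13]. Multilevel estimation of an improved policy appears in [14] for optimal stopping. Our way of adapting to the unknown gaps is a variant of the Goldenshluger–Lepski rule [15]. The lower bound uses moment matching [16] and the idea of composing noisy oracles whose price is the square of their bias [17].

In what follows, Theorem 1 gives the budget on the gaps, and Theorem 2 derives the worst-case rate of policy iteration from it. Theorem 3, the main result, determines the cost of planning with a simulator.

## 2 Notations

We consider an MDP $(\mathcal X,\mathcal A,P,\mathcal R,\gamma)$ with a measurable state space, a finite ordered action set with $|\mathcal A|\ge2$, rewards in $[0,1]$, and $0<\gamma<1$. Let $H=1/(1-\gamma)$. Policies are stationary and may be randomized. The value functions $V^\pi,Q^\pi,V^*,Q^*$ and the Bellman operators $T^\pi,T^*$ are as usual, and $\mathrm{Loss}(\pi;\rho)=\int(V^*-V^\pi)\,d\rho$. Define
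$$g(x,a)=V^*(x)-Q^*(x,a),\qquad g^\pi(x,a)=\max_bQ^\pi(x,b)-Q^\pi(x,a),\qquad e(\pi)=\|Q^*-Q^\pi\|_\infty .$$
Then $0\le g\le H$ and $|g^\pi-g|\le e(\pi)$.

For a trajectory that starts at $(X_0,A_0)=(x,a)$ and then follows $\pi'$, the performance difference identity [18] reads
$$Q^{\pi'}(x,a)-Q^\pi(x,a)=\mathbb E\sum_{t\ge1}\gamma^t\big[Q^\pi(X_t,A_t)-V^\pi(X_t)\big].\tag{1}$$
In particular, $Q^*-Q^{\pi'}=\mathbb E\sum_{t\ge1}\gamma^tg(X_t,A_t)$. The loss is the same sum over $t\ge0$, with $X_0\sim\rho$ and $A_0\sim\pi'$.

We also need the standard bound for approximate policy improvement:
$$\sup_y\sum_b\pi'(b|y)g^\pi(y,b)\le s\quad\Longrightarrow\quad e(\pi')\le\gamma e(\pi)+Hs.\tag{2}$$
Indeed, $T^{\pi'}Q^\pi\ge T^*Q^\pi-\gamma s\ge Q^\pi-\gamma s$. Iterating gives $Q^{\pi'}\ge Q^\pi-\gamma Hs$, and one more application of $T^{\pi'}$ gives $Q^{\pi'}\ge T^*Q^\pi-\gamma Hs$.

## 3 Gap-Budget Theorem

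Our only assumption concerns the transition kernel.

**Assumption A1 (Bounded Density).** There are a constant $C$ and a probability measure $\nu$ such that $P(\cdot|x,a)\le C\nu(\cdot)$ for all $(x,a)$.

The Gaussian example satisfies A1, because the supremum of its transition densities is integrable. Under A1, the law of $X_t$ is at most $C\nu$ for every $t\ge1$ and every policy.

**Definition 1** (Gap Mass). *For $t>0$, let*
$$h_t(y)=\sum_{b:\,g(y,b)>0}\min\Big\{\frac{g(y,b)}t,\frac t{g(y,b)}\Big\},\qquad\psi(t)=C\int h_t\,d\nu .$$

Thus $\psi(t)$ measures the mass of the gaps comparable to $t$. Changing $t$ by a factor $s\geq 1$ changes $h_t$ and $\psi(t)$ by a factor of at most $s$.

**Theorem 1.** *Let Assumption A1 hold. If positive numbers $t_k$ satisfy $t_{k+1}\le\lambda t_k$ with $\lambda<1$, then*
$$\sum_k\psi(t_k)\le\frac{2C|\mathcal A|}{1-\lambda}.$$
*Moreover, if $\rho\le C\nu$ and $\|\hat Q-Q^*\|_\infty\le\varepsilon$, the greedy policy $\hat\pi$ of $\hat Q$ satisfies $\mathrm{Loss}(\hat\pi;\rho)\le2H\varepsilon\,\psi(2\varepsilon)$.*

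*Proof.* Fix $g>0$ and split $\sum_k\min\{g/t_k,t_k/g\}$ according to whether $t_k\ge g$. Each part is at most $\sum_{i\ge0}\lambda^i$. Summing over actions and integrating proves the first claim.

For the second, $g(y,\hat\pi(y))\le2\varepsilon$, and hence $g(y,\hat\pi(y))\le2\varepsilon h_{2\varepsilon}(y)$. Apply the loss form of (1). $\square$

For value iteration started at zero, the greedy policies therefore satisfy $\sum_k\gamma^{-k}\mathrm{Loss}(\hat\pi_k;\rho)\le4C|\mathcal A|H^3$. This is a slight gain over the classical rate. In policy iteration, however, the loss of one step is the estimation error of the next, so the gains multiply.

**Theorem 2** (Policy Iteration). *Under Assumption A1, exact policy iteration satisfies*
$$e(\pi_k)\le H\big(2C|\mathcal A|H^2/k\big)^k\qquad(k\ge1).$$
*For every $k$, there are an MDP with $C=|\mathcal A|=2$ and an initial policy for which $e(\pi_k)\ge\frac12\big(\gamma/(k+1)\big)^{k+1}$.*

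*Proof.* Write $e_j=e(\pi_j)$ and assume $e_k>0$. By (2), $e_{j+1}\le\gamma e_j$. Since $g(y,\pi_{j+1}(y))\le e_j$, identity (1) gives $e_{j+1}\le He_j\psi(e_j)$. Theorem 1 now gives $\sum_{j<k}e_{j+1}/e_j\le2C|\mathcal A|H^2$. The upper bound follows from the inequality of arithmetic and geometric means.

For the lower bound, take states $0,\dots,k+1$ and a sink with reward $1$. Put $q=1/(k+1)$ and $s_j=(\gamma q)^j(1+2^{-j})/2$. At state $j$, action *stop* pays $1-s_j$ and leads to the sink. Action *go* pays $1$ and leads to $j-1$ with probability $q$ and to the sink otherwise; from $0$ it always leads to the sink. Assumption A1 holds with $C=2$.

Start by stopping everywhere. Because $\gamma qs_{j-1}>s_j$, induction shows that $\pi_i$ chooses *go* exactly at the states $j<i$. The error of $Q^{\pi_k}$ at $(k+1,\textit{go})$ is then $\gamma qs_k$. $\square$

For $C\ge2$, the worst-case number of iterations is thus $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Superlinear rates are classical under smoothness conditions [19], and semismooth Newton theory gives local superlinear convergence for smoothing operators [20]. Theorem 2 is global and uniform over all rewards. Its proof is related to the elimination of each action once in finite MDPs [21, 22] and to Radzik's analysis of the discrete Newton method [23].

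## 4 Application of the Gap-Budget Theorem in Monte Carlo Planning

A simulator call at $(x,a)$ returns a fresh sample of the reward and the next state. The planner knows $\mathcal X,\mathcal A,\gamma$ and $C$, but not $P$, $\mathcal R$ or $\nu$. Let $N(\varepsilon)$ be the least number of calls that suffices, in every MDP satisfying A1, to estimate $Q^*$ at a given pair within $\varepsilon$ with probability at least $2/3$.

**Theorem 3** (Cost of Planning). *Fix $0<\gamma<1$, $|\mathcal A|\ge2$ and $C\ge2$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,*
$$\varepsilon^{-2}e^{c_1\sqrt{\log(1/\varepsilon)}}\ \le\ N(\varepsilon)\ \le\ \varepsilon^{-2}e^{c_2\sqrt{\log(1/\varepsilon)}}.$$
*The upper bound uses calls only at the given state and at states returned by the simulator. The lower bound holds even for finite state spaces in which any state may be queried.*

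The planner estimates differences between successive policies, so these policies should seldom disagree. A noisy greedy rule changes its choice constantly at ties. The next lemma gives a cheap rule that avoids this. Below, $c$ denotes positive constants that depend only on $\gamma,C,|\mathcal A|$, and $\delta=1/(11|\mathcal A|)$.

**Lemma 1.** *Let $\tau>0$, $n\ge2$ and $J=\lceil\log_2n\rceil$. Let $q\in\mathbb R^{\mathcal A}$ have gaps $\Delta_b=\max_aq_a-q_b$. Suppose we can draw independent unbiased estimates of each $q_b$ with variance at most $\delta^2\tau^2$. There is a rule for choosing an action, depending only on $\tau$ and $n$, with the following properties.*

*(i) If $\Delta_b\ge2\tau$, it chooses $b$ with probability at most $(\tau/\Delta_b)^4$.*

*(ii) If no gap lies in $(\tau/2,2\tau)$, it chooses the first action with $\Delta_b\le\tau/2$, except with probability at most $2/n+\sum_{b:\Delta_b\ge2\tau}(\tau/\Delta_b)^4$.*

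*(iii) Its expected number of draws is at most $c\,(1+J\,\#\{b:\tau/2<\Delta_b<2n\tau\})$.*

*Proof.* A *reading* takes the median of three estimates for each action and computes the resulting gaps $\hat\Delta_b$. By Chebyshev's inequality,
$$\mathbb P(|\hat\Delta_b-\Delta_b|\ge s)\le3|\mathcal A|(4\delta^2\tau^2/s^2)^2\le(\tau/4s)^4.$$
Test each action $b$ as follows. Reject it at once if its first reading exceeds $n\tau$. Otherwise, keep it at the first $j\le J$ for which at least half of its first $j$ readings are at most $\tau$, and reject it if there is no such $j$. Return the first action kept. If none is kept, return a greedy action of one fresh reading.

If $\Delta_b\le\tau/2$, a reading exceeds $\tau$ with probability at most $1/16$. More than half of $j$ readings do so with probability at most $2^j16^{-j/2}=2^{-j}$. The test therefore takes at most two readings on average, and it rejects with probability at most $2^{-J}+(2n)^{-4}\le2/n$.

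If $\Delta_b\ge2\tau$, a reading is at most $\tau$ with probability $\alpha\le(\tau/2\Delta_b)^4$. The action is kept with probability at most $\sum_{j\ge1}2^j\alpha^{\lceil j/2\rceil}\le7\alpha$, and the fresh reading selects it with probability at most $\alpha$. This proves (i) and (ii).

Finally, if $\Delta_b\ge2n\tau$, the test takes at most $1+J(4n)^{-4}\le2$ readings on average. No test takes more than $J$ readings, which proves (iii). $\square$

*Proof of the upper bound in Theorem 3.*

**The planner:** Fix an integer $m\ge2$ and let $n=m^2$. For levels $0\le k<n$, put
$$\lambda=\frac{1+\gamma}2,\qquad\tau_k=H\lambda^k,\qquad\beta(k)=\lfloor k/m\rfloor,\qquad\omega_k=\tau_k^2\,2^{-\beta(k)}.$$
The map $\beta$ divides the levels into $m$ groups. A *profile* is a vector $u=(u_0,\dots,u_{m-1})$ of positive integers, with sum $|u|$. It is a guess of how the gap budget is divided among the groups.

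Given $u$, define the following procedures recursively. Every call uses fresh randomness.

- $\mathrm{Act}_0(y)$ returns the first action. $\mathrm{Act}_{k+1}(y)$ applies Lemma 1 with $\tau=\tau_k$, drawing its estimates from $\mathrm{Eval}_k(y,\cdot)$. Let $\pi_k(\cdot|y)$ be the law of $\mathrm{Act}_k(y)$, and let $e_k=e(\pi_k)$.

- $\mathrm{Diff}_\ell(x,a)$ draws $T\ge1$ with $\mathbb P(T=t)=(1-\gamma)\gamma^{t-1}$. It simulates $T$ transitions from $(x,a)$, with $A_t=\mathrm{Act}_\ell(X_t)$ for $1\le t\le T$. If $\ell=0$, it returns $H$ times the last reward. If $\ell\ge1$, it draws $B=\mathrm{Act}_{\ell-1}(X_T)$ and returns
$$\gamma H\,\mathbb I\{A_T\ne B\}\big[\mathrm{Eval}_{\ell-1}(X_T,A_T)-\mathrm{Eval}_{\ell-1}(X_T,B)\big].$$

- $\mathrm{Eval}_k(x,a)$ returns
$$\sum_{\ell=0}^k\frac1{r_{k\ell}}\sum_{i=1}^{\mathrm{Poisson}(r_{k\ell})}\mathrm{Diff}^{(i)}_\ell(x,a),\qquad r_{k\ell}=\frac{2u_{\beta(\ell)}}{\delta^2m}\cdot\frac{\omega_\ell}{\omega_k}.$$

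The rates $r_{k\ell}$ may be much smaller than one. This is what prevents a constant factor from being lost at every level.

**Accuracy:** For a sufficiently large constant $c_*$, let
$$v_\ell=c_*\big(\psi(\tau_\ell)+1/n+\mathbb I\{\ell\le1\}\big).$$
By Theorem 1, $\sum_{\ell<n}v_\ell\le K-1$ for an integer $K$ that depends only on $\gamma,C,|\mathcal A|$. Call $u$ *valid* if $u_i\ge m\sum_{\ell:\beta(\ell)=i}v_\ell$ for all $i$. We claim that, for valid $u$ and at every state-action pair,
$$\mathbb E\,\mathrm{Eval}_k=Q^{\pi_k},\qquad\mathrm{Var}\,\mathrm{Eval}_k\le\delta^2\tau_k^2,\qquad\mathbb E\,\mathrm{Diff}_k^2\le v_k\tau_k^2.\tag{3}$$

Assume (3) for all $k<\ell$. Then Lemma 1 applies to $\pi_1,\dots,\pi_\ell$, where the gaps for $\pi_{k+1}$ are $g^{\pi_k}(y,\cdot)$. The constants in this induction step do not depend on $\ell$, $u$ or $c_*$.

By (i), $\sum_b\pi_{k+1}(b|y)g^{\pi_k}(y,b)\le2|\mathcal A|\tau_k$. Since $e_0\le\tau_0$ and $\lambda-\gamma=1/(2H)$, inequality (2) gives
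$$e_k\le4|\mathcal A|H^2\tau_k\qquad(k\le\ell).\tag{4}$$

Next, $\pi_k(b|y)\le c(\tau_k/g(y,b))^4$ for $k\le\ell$. This is trivial when $g(y,b)$ is at most a constant times $\tau_k$, which includes the case $k=0$. Otherwise (4) gives $g^{\pi_{k-1}}(y,b)\ge g(y,b)/2\ge2\tau_{k-1}$, and (i) applies. It follows that
$$\sum_b\pi_k(b|y)g(y,b)^i\le c\,\tau_k^i\,h_{\tau_k}(y)\quad(i=1,2),\qquad e_k\le c\,\tau_k\psi(\tau_k),\tag{5}$$
where the last bound uses (1).

For $\ell\ge2$, we now show that
$$\mathbb P\big(\mathrm{Act}_\ell(y)\ne\mathrm{Act}_{\ell-1}(y)\big)\le c\big(1/n+\psi(\tau_\ell)+h_{\tau_\ell}(y)\big).\tag{6}$$
Both procedures use thresholds in $[\tau_\ell,4\tau_\ell]$. If $\max(e_{\ell-1},e_{\ell-2})>\tau_\ell/4$, then $\psi(\tau_\ell)\ge1/c$ by (5). If some $g(y,b)$ lies in $(\tau_\ell/4,9\tau_\ell)$, then $h_{\tau_\ell}(y)\ge1/9$. In either case (6) is trivial. In the remaining case, (ii) applies to both procedures. Each returns the first action with $g(y,b)\le\tau_\ell/4$, except with probability at most $2/n+c\,h_{\tau_\ell}(y)$. This proves (6).

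For $\ell\ge1$, the second moment of $\mathrm{Diff}_\ell$ given $(X_T,A_T,B)$ is, by (3) and (4), at most
$$c\big(\tau_\ell^2\,\mathbb I\{A_T\ne B\}+g(X_T,A_T)^2+g(X_T,B)^2\big).$$
The law of $X_T$ is at most $C\nu$. Hence (5) and (6) give $\mathbb E\,\mathrm{Diff}_\ell^2\le v_\ell\tau_\ell^2$ for $\ell\ge2$, once $c_*$ is large enough. The indicator in $v_\ell$ covers $\ell=0,1$.

The mean of $\mathrm{Diff}_0$ is $Q^{\pi_0}$. By (1), the mean of $\mathrm{Diff}_k$ is $Q^{\pi_k}-Q^{\pi_{k-1}}$ for $1\le k\le\ell$. So $\mathrm{Eval}_\ell$ has mean $Q^{\pi_\ell}$. By the variance formula for Poisson sums and the validity of $u$,
$$\mathrm{Var}\,\mathrm{Eval}_\ell\le\sum_{k\le\ell}\frac{v_k\tau_k^2}{r_{\ell k}}\le\frac{\delta^2\tau_\ell^2}2\sum_{i\le\beta(\ell)}2^{i-\beta(\ell)}\le\delta^2\tau_\ell^2.$$
This completes the induction.

**Cost:** Let $u$ be valid with $|u|\le2Km$. Every call of $\mathrm{Act}$ is made at a state just returned by the simulator. By (iii), $\mathrm{Act}_{k+1}$ therefore makes on average at most $c(1+\kappa_k)$ calls of $\mathrm{Eval}_k$, where
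$$\kappa_k=JC\sum_b\nu\{y:\tau_k/2<g^{\pi_k}(y,b)<2n\tau_k\}.$$
By (5) and Theorem 1, at most $c$ levels have $e_k>\tau_k/4$. At any other level, a pair $(y,b)$ is counted only if $\tau_k/4<g(y,b)<3n\tau_k$, which happens for at most $c\log n$ values of $k$. Thus $\sum_k\kappa_k\le c\log^2n$.

Let $d_\ell$ be the supremum over $(x,a)$ of the expected number of simulator calls in $\mathrm{Diff}_\ell$. Set $\kappa_{-1}=\kappa_{-2}=0$, $S_{-1}=1$, and
$$S_k=1+\sum_{\ell\le k}\frac{2u_{\beta(\ell)}}{\delta^2m}\,\omega_\ell d_\ell .$$
Then $\mathrm{Eval}_k$ makes at most $S_k/\omega_k$ simulator calls on average. The decision to make a recursive call precedes that call's randomness, so expected call counts and expected costs multiply. Since $\omega_k$ decreases and $S_k$ increases,
$$\omega_\ell d_\ell\le c(1+\kappa_{\ell-1}+\kappa_{\ell-2})S_{\ell-1}.$$
Consequently,
$$\log S_{n-1}\le c\sum_{\ell<n}\frac{u_{\beta(\ell)}}m(1+\kappa_{\ell-1}+\kappa_{\ell-2})\le c|u|+c\frac{|u|}m\log^2n\le cm.$$

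Choose the least $m\ge2$ with $(4|\mathcal A|H^2+1)\tau_{n-1}\le\varepsilon/3$. Then $m\le c\sqrt{\log(1/\varepsilon)}$ and $\tau_{n-1}\ge\varepsilon e^{-cm}$. So $\mathrm{Eval}_{n-1}$ estimates $Q^*$ with root mean square error at most $\varepsilon/3$, using at most $\varepsilon^{-2}e^{cm}$ calls on average.

**Adaptation to the unknown gaps:** Let $\mathcal U$ be the set of profiles with $|u|\le Km$, so that $|\mathcal U|\le2^{Km}$. It contains the valid profile $u^*$ given by $u_i^*=\lceil m\sum_{\beta(\ell)=i}v_\ell\rceil$. Adding any profile to $u^*$ preserves validity.

For each pair $u,u'\in\mathcal U$, run $\mathrm{Eval}_{n-1}(x,a)$ with profile $u+u'$. Abort the run and return $0$ if it exceeds nine times the above bound on the expected cost. With a valid profile, the result is within $\varepsilon$ of $Q^*(x,a)$ with probability at least $7/9$.

Let $\hat q(u,u')$ be the median of $cm$ such runs. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every entry in row $u^*$ and column $u^*$ is $\varepsilon$-accurate. Output
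$$\max_{u\in\mathcal U}\ \min_{u'\in\mathcal U}\ \hat q(u,u').$$
Row $u^*$ shows that this is at least $Q^*(x,a)-\varepsilon$. Column $u^*$ shows that it is at most $Q^*(x,a)+\varepsilon$. The total number of calls is at most $\varepsilon^{-2}e^{cm}$. $\square$

*Proof of the lower bound in Theorem 3.*

**The hard MDPs:** Take new integer parameters $D,m\ge1$, and let $p=1/(2mD)$. Let $f(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. The function $f$ is odd, and on $[0,1]$ it is concave with $f(z)\ge z/2$. For a Brownian motion with drift $z$, the sign of an increment of duration $t$ has mean $f(z\sqrt t)$.

Each state carries a hidden vector $w\in[-1,1]^{D+1}$ with at most one nonzero coordinate. We define a law $\mu_w$ for the vector $w'$ of a next state in three steps.

1. For $d=1,\dots,D$ in turn, if the new state has no *type* yet, give it type $(d,j)$ with probability $p$ for each $j=1,\dots,m$. If it ends without a type, set $w'=0$.
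2. If its type is $(d,j)$, draw a sign $s$ with mean $f(2^{j-m}w_{d+1})$.
3. Set $w'_d=2^{-j}\chi$ and all other coordinates to zero. If $s=+$, then $\chi=\pm\frac12$ with equal probabilities. If $s=-$, then $\chi=\pm1$ with probability $\frac18$ each, and $\chi=0$ otherwise.

Both laws of $\chi$ are symmetric with second moment $1/4$. Type $(d,j)$ has probability $p_d=p(1-mp)^{d-1}\in[p/2,p]$, and having no type has probability at least $1/2$. Also, $\mu_w\le2\mu_0$.

Action 1 pays a Bernoulli$(\frac12)$ reward and draws the next vector from $\mu_0$. Action 2 pays a Bernoulli$(\frac{1+f(w_1)}2)$ reward and draws it from $\mu_w$. Any further actions copy action 1. The initial state $x_0$ has $w_{D+1}=\pm\alpha$, where $\alpha\in(0,1]$ will be chosen later. The planner will have to discover this sign.

To hide the vectors, take $M$ states besides $x_0$ and assign them independent vectors from the finitely supported law $\mu_0$. A transition draws $w'$ as above and returns a uniform state among those carrying $w'$. When every vector in the support occurs, this defines an MDP satisfying A1 with $C=2$.

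Fix a budget of $N$ calls and let $M\to\infty$. With probability tending to one, each vector is carried by a positive fraction of the states and the simulator never returns a state already seen. The vector of an unseen state named by the planner is asymptotically an independent draw from $\mu_0$. The interaction therefore converges in total variation to an ideal one in which every transition creates a new state. We work in this ideal model, and treat a state named by the planner as one created by action 1.

**Separation of the values:** The function $Q^*(\cdot,1)$ is a constant that does not depend on the sign at $x_0$. The difference $\theta=Q^*(\cdot,2)-Q^*(\cdot,1)$ satisfies
$$\theta(w)=\tfrac12f(w_1)+\gamma\int\max(\theta,0)\,d(\mu_w-\mu_0).$$
Let $\theta_d(z)$ be its value when $w_d=z$ and the other coordinates vanish. We show by induction that $\theta_d$ is odd, and nonnegative and concave on $[0,1]$. This holds for $\theta_1=f/2$. If it holds for $\theta_d$, then
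$$\theta_{d+1}(z)=\frac{\gamma p_d}2\sum_{j=1}^mf(2^{j-m}z)\Big[\tfrac12\theta_d(2^{-j-1})-\tfrac18\theta_d(2^{-j})\Big].$$
By concavity, the bracket is at least $2^{-j}\theta_d(1)/8$. The properties thus pass to $\theta_{d+1}$, and $\theta_{d+1}(1)\ge\gamma pm2^{-m}\theta_d(1)/64$. Hence
$$\theta_{D+1}(\alpha)\ge\alpha\eta,\qquad\eta=\tfrac14\big(\gamma pm2^{-m}/64\big)^D.\tag{7}$$
Suppose $2\varepsilon\le\eta$ and set $\alpha=2\varepsilon/\eta$. An $\varepsilon$-accurate estimate of $Q^*(x_0,2)$ then reveals the sign at $x_0$.

**A chain of reductions:** A *stage-$d$ algorithm* may create next states by either action for free. It is told the type of every state whose type is $(d',j)$ with $d'<d$. At each state, it may read successive increments, each of duration at least $4^{-m}$, of an independent Brownian motion whose drift is that state's $w_d$. Its *cost* is the total duration read.

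A planner with $N$ calls yields a stage-1 algorithm of cost at most $N$, since a reward of action 2 can be generated from an increment of duration one. We prove the following claim, in which $c_0$ is an absolute constant.

> For $d\le D$, every stage-$d$ algorithm can be simulated exactly by a stage-$(d+1)$ algorithm whose expected cost, under either sign at $x_0$, is at most $c_0p4^{-m}$ times as large.

The simulating algorithm knows which states have a type $(d,j)$. All other states have $w_d=0$, so it can generate their paths itself. For a state of type $(d,j)$, it lacks only the sign $s$. If action 1 created the state, $s$ is a free fair coin. Otherwise it can *buy* $s$ by reading an increment of duration $4^{j-m}$ at the parent state. We postpone this purchase for as long as possible.

Generate each path in blocks of durations $t_i=4^{i-m}$, $i\ge0$, producing a block only when it is first needed. The total duration generated is at most five times the duration read. Since Brownian bridges do not depend on the drift, it suffices to generate the increment of each block divided by $\sqrt{t_i}$. Call this variable $\xi_i$.

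For type $(d,j)$, put $a_i=2^{-j}\sqrt{t_i}$. Given $\chi$, the $\xi_i$ are independent with laws $\mathcal N(\chi a_i,1)$. Given $s=\pm$, the density of $(\xi_0,\dots,\xi_i)$ relative to independent standard normals is
$$\Lambda_i^\pm=\mathbb E\big[\cosh(\chi Z_i)\,e^{-\chi^2\sigma_i/2}\,\big|\,s=\pm\big],\qquad Z_i=\sum_{l\le i}a_l\xi_l,\quad\sigma_i=\sum_{l\le i}a_l^2,$$
where the expectation is over $\chi$ only and $\Lambda_{-1}^\pm=1$.

Call $(\xi_0,\dots,\xi_i)$ *quiet* if $a_i<1$ and $|\xi_l|\le a_l^{-1/4}$ for all $l\le i$. On quiet sequences, $|Z_i|\le3a_i^{3/4}$ and $\sigma_i\le2a_i^2$. Thus $\Lambda_i^\pm$ lie between positive absolute constants. Because the second moments of $\chi$ match, Taylor's theorem gives
$$\Lambda_i^\pm=1+(Z_i^2-\sigma_i)/8+O(a_i^3).\tag{8}$$

Given a quiet past, the conditional densities of $\xi_i$ are $k^\pm=\varphi\,\Lambda_i^\pm/\Lambda_{i-1}^\pm$, where $\varphi$ is the standard normal density. Define
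$$k=\min(k^+,k^-)\,\mathbb I\{(\xi_0,\dots,\xi_i)\text{ is quiet}\}.$$
By (8), $|k^+-k^-|=O(a_i^3)\varphi$ on the quiet set. Each $k^\pm$ is a mixture of unit normals with means in $[-1,1]$. By Markov's inequality for the twelfth moment, it gives mass $O(a_i^3)$ to $\{|\xi_i|>a_i^{-1/4}\}$. Therefore
$$1-\textstyle\int k=O(a_i^3).\tag{9}$$
This also holds at the block with $a_i=1$, where $k=0$.

While $s$ is unknown, generate $\xi_i$ as follows. With probability $\int k$, sample from the normalized $k$. Otherwise obtain $s$, sample from the normalized $k^s-k$, and use the true conditional laws given $s$ in all later blocks. For either value of $s$, each $\xi_i$ has the correct conditional law, so the simulation is exact. No purchase occurs after the block with $a_i=1$.

To bound the cost, number the states in order of creation, and let $E_{y,i}$ be the event that block $i$ of state $y$ is requested. Compare two cases:

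- $y$ has type $(d,j)$, and its sign is still unknown before block $i$;
- $y$ has no type.

In both cases $w_{d+1}(y)=0$, nothing has been bought for $y$, and the stage-$d$ algorithm has the same type information. Given $y$'s values $\xi_0,\dots,\xi_{i-1}$, the rest of the run up to the request therefore has the same law in both cases. The ratio of the prior probabilities of type $(d,j)$ and of no type is at most $2p$. The density of producing these values without obtaining the sign is at most $\Lambda^+_{i-1}=O(1)$ times their density under no type. Hence
$$\mathbb P\big(E_{y,i},\ y\text{ has type }(d,j),\ \text{its sign is still unknown}\big)\le O(p)\,\mathbb P(E_{y,i}).$$

Combining this with (9), the expected cost of all purchases is at most
$$O(p)\sum_{y,i}\mathbb P(E_{y,i})\sum_{j:\,2^{-j}\sqrt{t_i}\le1}\big(2^{-j}\sqrt{t_i}\big)^3\,4^{j-m}\ \le\ O(p4^{-m})\sum_{y,i}\mathbb P(E_{y,i})\,t_i .$$
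The last sum is the expected duration generated. This proves the claim.

**The final bound:** Applying the claim $D$ times gives a stage-$(D+1)$ algorithm with expected cost at most $N(c_0p4^{-m})^D$. It identifies the sign at $x_0$ with probability at least $0.6$ under each hypothesis.

At this stage only $x_0$ has a nonzero drift. The Kullback–Leibler divergence between the two transcripts is therefore at most $2\alpha^2$ times the expected cost. It must also be at least the divergence between Bernoulli$(0.6)$ and Bernoulli$(0.4)$. By (7) and $\alpha=2\varepsilon/\eta$, there is an absolute constant $c'>0$ such that
$$N\ \ge\ c'\,\varepsilon^{-2}\Big(\frac{\gamma^2pm^2}{4096\,c_0}\Big)^D=c'\,\varepsilon^{-2}\Big(\frac{\gamma^2m}{8192\,c_0D}\Big)^D.$$
Take $m$ to be a constant multiple of $D$, large enough that the last base is at least $2$. Then $\log(1/\eta)=O(D^2)$, so the requirement $2\varepsilon\le\eta$ allows $D$ of order $\sqrt{\log(1/\varepsilon)}$. $\square$

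Theorem 3 can be compared with the polynomial bound of Beck et al. [7], which covers the same MDPs. Under Assumption A1, its horizon-dependent exponent is replaced by $2+o(1)$. This is the exponent that TrailBlazer [9] reaches under a margin condition, now obtained uniformly over all rewards. The lower bound shows that the price of assuming nothing about the gaps exceeds every power of $\log(1/\varepsilon)$.

Both bounds also apply to choosing an action with gap at most $\varepsilon$. For the upper bound, estimate each action's value and act greedily. For the lower bound, such an action at $x_0$ reveals the hidden sign.

## 5 Conclusion

When transitions have a bounded density, the action gaps can be troublesome at only a limited number of scales. This budget makes policy iteration converge at a factorial rate. It also sets the cost of planning at $\varepsilon^{-2}\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, and the hard instances are those that spread the budget evenly over the scales.

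The results describe the dependence on $\varepsilon$ for fixed $C$, $|\mathcal A|$ and $\gamma$. Our constants $c_1$ and $c_2$ do not match, and $c_2$ is too large for the planner to be practical. Their correct dependence on the three parameters remains open. So does the extension to systems whose state has a bounded density only after several transitions.
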